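# A Short Proof of the Not-to-Order-List Policy for Substitutable Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main theorem of Song and Xue (2007) on pricing and replenishing substitutable products over a finite horizon with backlogging and linear costs. The theorem says that an optimal decision is given by a not-to-order list, order-up-to levels and target market shares, and that a branching algorithm finds the list. We give a short, self-contained proof. As in the original, revenue is concave and demand is affine in the market shares, and the maximizers that the algorithm calls for are presumed to exist. We also give conditions that guarantee their existence. The proof shows that the best profit attainable with a given set of products left unordered obeys the very recursion that the algorithm evaluates. It covers any number of products and any way of breaking ties. Under Song and Xue's monotonicity condition, the same recursion validates their pooling algorithm.

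**Keywords:** Inventory; Dynamic Pricing; Substitution; Market Share; Concave Programming; Active Sets.

## 1 Introduction

A retailer with too much of one product can cut its price, but doing so draws customers away from its substitutes. How much of each product to order therefore depends on which other products are overstocked. Song and Xue (2007) made this precise for a periodic-review system with random, price-dependent demand. Their main result, Theorem 2, states that it is optimal to freeze the inventories of the products on a certain list and to optimize all other decisions with no ordering constraints. It also states that the list can be found by branching on violated constraints. How little is needed to prove this?

Their proof follows a distinguished path through the algorithm. At each step it takes an optimal solution and supposes, for contradiction, that every optimal solution orders all the products whose constraints are violated. A ratio test then produces a new point, whose feasibility is referred back to two propositions on the two-product case. Concavity of the dynamic program is referred to the literature.

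We also move along a line segment, but we start it at an *arbitrary* feasible decision. This gives one identity that is valid at every node of the algorithm, and the theorem is its value at the root. The distinguished path, the contradiction, the ratio computation and the two-product propositions all drop out. The existence of an optimal decision becomes a conclusion. The segment step itself is classical, so our contribution is a shorter route to the full theorem and not a new geometric idea.

In Section 3, we set out the model, which has concave revenue and demand affine in the market shares. In Section 4, we establish the theorem whenever the maximizers used by the algorithm exist, as its statement presupposes. Section 5 treats the pooling algorithm under a monotonicity assumption, and Section 6 concludes. The proofs are collected in the Appendix and use no result of Song and Xue.

## 2 Related Literature

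The first relevant stream concerns joint pricing and replenishment. Federgruen and Heching (1999) established the optimality of a base-stock list-price policy for one product. Zhu and Thonemann (2009) treated two products with linear demand and additive noise through the Kuhn–Tucker conditions. Song and Xue (2007) handled any number of products by taking market shares as the decisions. The model, that change of variables, the policy and both algorithms below are theirs. Our concavity argument is the usual backward induction of this literature. A journal article on the same model has since appeared (M&SOM, doi:10.1287/msom.2022.0227). We have not examined its proofs, and our comparisons and numbering refer to the working paper.

The second stream concerns constrained optimization. Branching on violated constraints goes back to Theil and van de Panne (1960), who considered strictly concave quadratic objectives. Boot (1961) derived their rules from the Kuhn–Tucker conditions. Geoffrion (1966) reduced concave programs to subproblems by both adding and dropping constraints. For recent reductions to optimization over affine subspaces, see Neimand and Sabau (2021) and Stromberg (2023). Moving a feasible point toward a relaxed optimum until a bound becomes tight is the basic step of active-set methods; see, for example, Lawson and Hanson (1974). Adding all violated indices at once, as the pooling algorithm does, parallels the complementarity algorithms of Chandrasekaran (1970) and Tamir (1974).

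Our argument differs from the quadratic programming proofs in that it needs no derivatives, multipliers or unique maximizers. The last point matters here, because ties can occur even when revenue is strictly concave (Example 1).

## 3 Model and Preliminaries

The products are indexed by $\mathcal J=\{1,\dots,J\}$ and the periods by $t=1,\dots,T$. A *list* is a subset $F\subseteq\mathcal J$, and $x_F=(x_j)_{j\in F}$. We write $uv$ for the inner product and $\|\cdot\|$ for the $\ell_1$ norm. Inequalities, positive parts and negative parts of vectors are taken componentwise.

In period $t$, the retailer observes the inventory $x\in\mathbb R^J$ and raises it to $y\ge x$. The retailer also chooses market shares $q$ from a nonempty set $Q_t\subset\mathbb R^J$ by charging the corresponding prices $p(q)$. Demand is

$$
d_t(q)=\Lambda_t q+L(q)\varepsilon_t , \tag{1}
$$

and the next period starts with inventory $y-d_t(q)$. The market size $\Lambda_t$ has finite mean $\mu_t\ge0$, and the noise vector $\varepsilon_t$ has mean zero. The pairs $(\Lambda_t,\varepsilon_t)$ are independent over time. The revenue rate is $r(q)=p(q)q$.

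**Assumption 1** *Each $Q_t$ is convex and compact, $r$ is concave on $Q_t$, and the matrix $L(q)$ is affine in $q$.*

The first two conditions are Song and Xue's Assumption 1. They use the third in proving their Lemma 1, and it holds for all three of their forms of randomness: $L=I$, $L=\mathrm{Diag}(q)$ and $L=0$.

## 4 Inventory and Pricing Decisions

### 4.1 Dynamic Programming Formulation

Let $c_t$, $h_t\ge0$ and $b_t\ge0$ be the vectors of unit purchasing, holding and backlog costs, and let $\beta\ge0$ be the discount factor. Terminal inventory is valued at $c_{T+1}$. The optimal profit-to-go, net of $c_tx$, is given by $V_{T+1}=0$ and

$$
V_t(x)=\sup_{y\ge x,\ q\in Q_t}G_t(y,q), \tag{2}
$$

where

$$
\begin{aligned}
G_t(y,q)&=\mu_t\,[\beta r(q)-c_tq]+E\,W_t\big(y-d_t(q)\big),\\
W_t(s)&=\beta V_{t+1}(s)-h_ts^+-b_ts^--(c_t-\beta c_{t+1})s .
\end{aligned} \tag{3}
$$

This is Song and Xue's recursion, with the linear terms regrouped by means of $E\,d_t(q)=\mu_tq$. A decision $z=(y,q)$ is *optimal* if it is feasible in (2) and attains the supremum.

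Fix $t$ and $x$. The *thresholds* of a list $F$ are any maximizer

$$
z^F=(y^F,q^F)\in\arg\max\{G_t(y,q):\ y\in\mathbb R^J,\ y_F=x_F,\ q\in Q_t\}. \tag{4}
$$

Song and Xue write $(y_t^*(x_F),q_t^*(x_F))$ for this pair. Problem (4) ignores the ordering constraints outside $F$, and those it violates are indexed by

$$
A(F)=\{j:\ y^F_j<x_j\}\subseteq\mathcal J\setminus F .
$$

**Assumption 2** *In each period, the maximum in (4) is attained for every list that Algorithm 1 below examines, beginning with $F=\emptyset$.*

This says only that the algorithm can be run, which the original theorem takes for granted. It does not follow from Assumption 1. For instance, if $T=J=1$ and $c_1-\beta c_2>b_1$, then $G_1(y,q)\to\infty$ as $y\to-\infty$. The following sufficient condition is not needed for the main proof.

**Proposition 1** *Suppose Assumption 1 holds and, for every $t$, $r$ is upper semicontinuous on $Q_t$ and $-h_t<c_t-\beta c_{t+1}<b_t$. Then the maximum in (4) is attained for all $t$, $x$ and $F$.*

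With stationary costs, the inequalities say that each critical fractile $[b_j-(1-\beta)c_j]/(b_j+h_j)$ lies strictly between 0 and 1.

### 4.2 Optimal Policy and Algorithm

We begin with concavity.

**Theorem 1** *Under Assumptions 1 and 2, $G_t$ and $V_t$ are finite and concave, and $V_t$ is non-increasing, for every $t$.*

Now consider the feasible decisions that order nothing on the list $F$, and the best profit among them:

$$
K(F)=\{(y,q):\ y\ge x,\ y_F=x_F,\ q\in Q_t\},\qquad U(F)=\sup_{z\in K(F)}G_t(z).
$$

Then $U(\emptyset)=V_t(x)$, and enlarging $F$ cannot increase $U(F)$. We have:

**Lemma 1** *Let $G_t$ be concave on the convex set $\mathbb R^J\times Q_t$, and let $z^F$ be any maximizer in (4). Then*

$$
U(F)=
\begin{cases}
G_t(z^F) & \text{if } A(F)=\emptyset,\\[2pt]
\displaystyle\max_{j\in A(F)}U(F\cup\{j\}) & \text{otherwise.}
\end{cases} \tag{5}
$$

The main theorem is obtained by evaluating (5) from $F=\emptyset$.

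**Theorem 2** (Structure of Optimal Policy; Song and Xue 2007) *Suppose Assumptions 1 and 2 hold. For any period $t$ and inventory $x$, and however ties are broken, Algorithm 1 terminates with a list $\mathcal J^+$ for which the following decision is optimal:*

1. *order none of the products in $\mathcal J^+$;*
2. *order each other product $j$ up to $y_j^{\mathcal J^+}\ge x_j$;*
3. *set the market shares to $q^{\mathcal J^+}$.*

*These levels and shares solve (4) with $F=\mathcal J^+$, a problem that involves $x$ only through $x_{\mathcal J^+}$.*

**Algorithm 1** (Branching Algorithm) Output $\mathcal J^+=\mathrm{Branch}(\emptyset)$, where $\mathrm{Branch}(F)$ returns a list, together with its thresholds, as follows.

**Step 1.** Compute $z^F$. If $A(F)=\emptyset$, return $F$.

**Step 2.** Otherwise run $\mathrm{Branch}(F\cup\{j\})$ for each $j\in A(F)$. Among the lists $M$ so obtained, return one with the largest $G_t(z^M)$.

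This is Song and Xue's Algorithm 2 in recursive form. We evaluate the full list $\mathcal J$ whenever it is reached, as their two-product algorithm does explicitly.

The two-product case needs no separate treatment. If $A(\emptyset)=\{1\}$, then (5) reads $V_t(x)=U(\{1\})$. If $A(\emptyset)=\{1,2\}$, it reads $V_t(x)=\max\{U(\{1\}),U(\{2\})\}$. These are their Propositions 4(a) and 5(a).

The next example shows why the proof has to allow for ties.

**Example 1** Let $T=J=1$, $c_1=\beta c_2$ and $h_1=b_1=1$. Let $d_1(q)=\mu_1q+\varepsilon$, with $\varepsilon$ uniform on $[-2,-1]\cup[1,2]$. Then

$$
G_1(y,q)=\mu_1[\beta r(q)-c_1q]-E\,|y-\mu_1q-\varepsilon| .
$$

The expectation takes its minimum value $3/2$ whenever $|y-\mu_1q|\le1$. Hence strict concavity of $r$ does not make the thresholds unique. In particular, Song and Xue's uniqueness statement (their Theorem 3) needs a further hypothesis.

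## 5 Monotone Thresholds and Pooling

Branching can be avoided if raising the frozen inventories never raises the other thresholds. Song and Xue call this Property D. Since ties are possible, we state it for all maximizers.

**Assumption 3** (Property D) *In period $t$, the maximum in (4) is attained for all $F$ and $x_F$. If $(y,q)$ and $(y',q')$ are maximizers for frozen levels $x_F\le x'_F$, respectively, then $y_j\ge y'_j$ for all $j\notin F$.*

**Algorithm 2** (Pooling Algorithm) Start with $F=\emptyset$. While $A(F)\neq\emptyset$, replace $F$ by $F\cup A(F)$. Output $F$ and $z^F$.

**Corollary 1** *Under Assumptions 1–3, Algorithm 2 outputs an optimal decision for period $t$ after at most $J$ replacements.*

## 6 Concluding Remarks

We showed that the branching algorithm is the recursive evaluation of a single identity, (5). The inventory model enters only through the concavity of $G_t$, and the proof of Lemma 1 uses no more than the convexity of its superlevel sets. The same policy structure therefore holds in any variant of the model with the same constraints, a quasi-concave objective and attained thresholds. We have not addressed which demand models satisfy Property D, or how to limit the branching when it fails.

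## References

Boot, J. C. G. 1961. Notes on quadratic programming: The Kuhn–Tucker and Theil–van de Panne conditions, degeneracy, and equality constraints. *Management Science* 8(1) 85–98.

Chandrasekaran, R. 1970. A special case of the complementary pivot problem. *Opsearch* 7 263–268.

Dynamic pricing and inventory control for substitutable products based on market conditions. *Manufacturing & Service Operations Management* (M&SOM), doi:10.1287/msom.2022.0227.

Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Operations Research* 47(3) 454–475.

Geoffrion, A. M. 1966. Direct reduction of large concave programs. Working Paper 111, Western Management Science Institute, UCLA.

Lawson, C. L., R. J. Hanson. 1974. *Solving Least Squares Problems*. Prentice-Hall.

Neimand, E. D., S. Sabau. 2021. A parallel linear-constraint active set method. arXiv:2109.07565.

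Song, J.-S., Z. Xue. 2007. Demand management and inventory control for substitutable products. Working paper, Duke University.

Stromberg, M. 2023. A class of algorithms for quadratic minimization. arXiv:2302.09139.

Tamir, A. 1974. Minimality and complementarity properties associated with Z-functions and M-functions. *Mathematical Programming* 7 17–31.

Theil, H., C. van de Panne. 1960. Quadratic programming as an extension of classical quadratic maximization. *Management Science* 7(1) 1–20.

Zhu, K., U. W. Thonemann. 2009. Coordination of pricing and inventory control across products. *Naval Research Logistics* 56(2) 175–190.

## Appendix

The first three proofs form the complete proof of the main theorem.

### Proof of Theorem 1

Say that $f$ has *linear growth* if $|f(s)|\le C(1+\|s\|)$ for some constant $C$. Suppose $V_{t+1}$ is concave with linear growth, as $V_{T+1}=0$ is. Then so is $W_t$. Since $y-d_t(q)$ is integrable and affine in $(y,q)$, the function $E\,W_t(y-d_t(q))$ is finite and concave on $\mathbb R^{2J}$, with linear growth in $y$ for each $q$. Hence $G_t$ is finite and concave.

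For a fixed $q_0\in Q_t$, we have $G_t(x,q_0)\le V_t(x)\le G_t(z^\emptyset)$, so $V_t$ is bounded above and has linear growth. Let $z$ and $z'$ be feasible at $x$ and $x'$, and let $\alpha\in[0,1]$. Then $\alpha z+(1-\alpha)z'$ is feasible at $\alpha x+(1-\alpha)x'$, so

$$
V_t(\alpha x+(1-\alpha)x')\ge\alpha G_t(z)+(1-\alpha)G_t(z').
$$

Taking suprema over $z$ and $z'$ shows that $V_t$ is concave, which completes the induction. Finally, raising $x$ shrinks the feasible set, so $V_t$ is non-increasing. ∎

### Proof of Lemma 1

Take any $z\in K(F)$. By (4), $G_t(z^F)\ge G_t(z)$. If $A(F)=\emptyset$, then $z^F\in K(F)$, which gives the first case.

Otherwise, consider the segment from $z$ to $z^F$. The conditions

$$
q\in Q_t,\qquad y_F=x_F,\qquad y_j\ge x_j\ \ (j\notin A(F)),\qquad G_t(y,q)\ge G_t(z)
$$

define a convex set and hold at both ends, so they hold along the segment. The continuous function $\min_{j\in A(F)}(y_j-x_j)$ is nonnegative at $z$ and negative at $z^F$, so it vanishes at some point $w$ of the segment. Then $w\in K(F\cup\{j\})$ for some $j\in A(F)$, and $G_t(z)\le G_t(w)\le U(F\cup\{j\})$.

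Taking the supremum over $z$ gives "$\le$" in (5). The reverse inequality holds because $K(F\cup\{j\})\subseteq K(F)$. ∎

### Proof of Theorem 2

Each recursive call adds a new product to the list, so the algorithm terminates. Theorem 1 makes Lemma 1 applicable, and Steps 1 and 2 are the two cases of (5). By induction on $|\mathcal J\setminus F|$, $\mathrm{Branch}(F)$ therefore returns a list $M$ with

$$
A(M)=\emptyset\qquad\text{and}\qquad G_t(z^M)=U(M)=U(F). \tag{6}
$$

For $F=\emptyset$, this says that $z^{\mathcal J^+}$ is feasible and has value $V_t(x)$. ∎

### Proof of Proposition 1

Suppose the claim holds in all periods after $t$. The proof of Theorem 1 then shows that $V_{t+1}$ is bounded above. It also shows that $E\,W_t(y-d_t(q))$ is finite and concave on $\mathbb R^{2J}$, and hence continuous. Thus $G_t$ is upper semicontinuous.

Put $a=c_t-\beta c_{t+1}$, and let $\delta>0$ be the smallest entry of the vectors $h_t+a$ and $b_t-a$. For some constant $C$,

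$$
W_t(s)=\beta V_{t+1}(s)-(h_t+a)s^+-(b_t-a)s^-\le C-\delta\|s\| .
$$

By Jensen's inequality, $E\,W_t(y-d_t(q))\le C-\delta\|y-\mu_tq\|$. Since $Q_t$ is compact and $r$ is bounded above on it, $G_t(y,q)\le C'-\delta\|y\|$ for some constant $C'$. The superlevel sets of $G_t$ are therefore compact, so $G_t$ attains its maximum on the nonempty closed set in (4). ∎

### Proof of Corollary 1

Write $\overline F=F\cup A(F)$, and let $k\in A(F)$. The pair $z^F$ remains a maximizer if $y_k$ is also frozen, at the level $y^F_k<x_k$. Raising that level to $x_k$ and applying Property D gives

$$
y_j^{F\cup\{k\}}\le y^F_j<x_j\qquad\text{for all } j\in A(F)\setminus\{k\}.
$$

Thus $\overline F\subseteq\overline{F\cup\{k\}}$. Following the branch from $F$ to $M=\mathrm{Branch}(F)$, we obtain $F\subseteq\overline F\subseteq\overline M=M$. Since $U$ is non-increasing in the list and $U(M)=U(F)$ by (6), it follows that $U(\overline F)=U(F)$.

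Each replacement in Algorithm 2 therefore enlarges the list and preserves $U(F)=V_t(x)$. After at most $J$ replacements, $A(F)=\emptyset$, and $z^F$ is optimal by (5). ∎
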